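\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\xb}{\bar{x}}
\newcommand{\ub}{\bar{u}}
\newcommand{\wb}{\bar{w}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Se}{S_*^{\varepsilon}}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title[A Direct Proof of the Nonsmooth Maximum Principle]
{A Direct Proof of the Nonsmooth Maximum Principle for Problems with State and Mixed Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{Primary: 49K15; Secondary: 49J52.}
\keywords{maximum principle, mixed constraints, state constraints, decoupling}

\begin{document}

\begin{abstract}
We give a short proof of the nonsmooth maximum principle of Biswas and de Pinho for problems with state and mixed constraints. The constraints are imposed on independent copies of the state, and Ekeland's principle, applied to one penalty function, produces all the multipliers. The proof uses no earlier maximum principle and does not need the velocity set to be convex.
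\end{abstract}

\maketitle

\section{Introduction}

This paper concerns necessary conditions of optimality for the problem
$$
(P)\quad\left\{
\begin{array}{ll}
\text{Minimize } l(x(a),x(b))&\\
\text{subject to}&\\
\quad \dot x(t)=f(t,x(t),u(t)) & \text{a.e. } t\in[a,b],\\
\quad h(t,x(t))\le 0 & \text{for all } t\in[a,b],\\
\quad (x(t),u(t))\in S(t) & \text{a.e. } t\in[a,b],\\
\quad (x(a),x(b))\in E.&
\end{array}\right.
$$
The data are functions $f\colon[a,b]\times\R^n\times\R^k\to\R^n$, $h\colon[a,b]\times\R^n\to\R$ and $l\colon\R^n\times\R^n\to\R$, together with sets $S(t)\subset\R^n\times\R^k$ and $E\subset\R^n\times\R^n$. The \emph{basic hypotheses} are that $f$ and the graph of $S$ are $\mathcal L\times\mathcal B$ measurable, that $l$ is locally Lipschitz and that $E$ is closed.

An \emph{admissible process} consists of an absolutely continuous $x$ and a measurable $u$ that meet all the constraints. An admissible process $(\xb,\ub)$ is a \emph{strong local minimum} when there is an $\eps>0$ such that no admissible process with $\|x-\xb\|_\infty\le\eps$ has smaller cost.

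Biswas and de Pinho \cite{BdP} obtained a nonsmooth maximum principle for $(P)$ with convex velocity sets. They penalize the state constraint as in \cite{VP} and apply the maximum principle of Clarke and de Pinho \cite{CdP} to perturbations of the penalized problems. Convexity shows that the penalization is effective, and three further reductions give general endpoint data. The theorem of \cite{CdP} rests in turn on Clarke's theory of differential inclusions \cite{Cla05}. Convexity was removed in \cite{BdP15}, again with the help of \cite{CdP}. Boccia, de Pinho and Vinter \cite{BPV} reach more general results by absorbing the mixed constraint into a differential inclusion and applying the state constrained version \cite{BBV} of Clarke's theory. For problems without mixed constraints, Ioffe \cite{Iof} gives a direct proof based on exact penalization, relaxation and subdifferential calculus in function spaces.

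We prove the theorem of \cite{BdP} from Ekeland's principle and finite dimensional calculus. In the dynamics and the mixed constraint we replace the state by a free measurable function $y$. In the cost, the endpoint constraint and the state constraint we replace it by free vectors $z_j$ attached to a finite grid. The arc $x$ is then just an integral, and the costate has an explicit formula. Varying the $z_j$ gives the measure and the transversality condition. Varying $(y,u)$ gives one pointwise minimum condition, which contains both the adjoint inclusion and the Weierstrass condition. We need no relaxation, no closure theorem for trajectories, no Gronwall estimate and no reduction of the endpoint data.

The devices we combine are known. A free copy of the state tied down by a quadratic penalty is Clarke's decoupling technique \cite{Cla93,Cla05}; see also \cite{Vin}. Applying Ekeland's principle to the square root of a sum of squared violations is familiar from the smooth theory \cite{LY,Bou}. Merging a shifted cost and the state constraint into one maximum is also standard; see \cite{Iof,Vin}. Our contribution is to place the decoupling terms under that same square root, with the state constraint sampled on a grid, so that a single passage to the limit proves the whole theorem. What is new is the proof: the validity of the conditions without convexity is known from \cite{BdP15,BPV}, and we do not attempt the weaker hypotheses of \cite{CdP,BPV}.

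\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm, $\B$ for the closed unit ball, $d_A$ for the distance to a set $A$, and $C^\oplus([a,b];\R)$ for the finite nonnegative Borel measures on $[a,b]$. The proximal, limiting and Clarke normal cones are $N^P_A$, $N^L_A$ and $N^C_A=\overline{\co}\,N^L_A$. For a locally Lipschitz function $\phi$, the limiting and Clarke subdifferentials are $\partial^L\phi$ and $\partial^C\phi=\co\partial^L\phi$. Recall that $\partial^C(-\phi)=-\partial^C\phi$.

The following finite dimensional rules can be found in \cite{RW,Vin}. In them, functions are Lipschitz and sets are closed near the point $w$.

\begin{itemize}
\item[(R1)] If $w$ is a local minimum of $\phi_1+\dots+\phi_m$ on $A$, then
$0\in\sum_j\partial^L\phi_j(w)+N^L_A(w)$.
\item[(R2)] If $g=\max_j g_j$ is a finite maximum, each element of $\partial^Lg(w)$ is a convex combination of vectors $\xi_j\in\partial^Lg_j(w)$, taken over the $j$ with $g_j(w)=g(w)$. If $g\ge0$, then $\partial^L(g^2/2)(w)=g(w)\partial^Lg(w)$.
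\item[(R3)] If $N^L_A(w)\cap(-N^L_{A'}(w))=\{0\}$, then $N^L_{A\cap A'}(w)\subset N^L_A(w)+N^L_{A'}(w)$.
\item[(R4)] The maps $\partial^L\phi$ and $N^L_A$ have closed graphs near $w$. If $\phi$ has Lipschitz rank $\rho$, then $\partial^L\phi(w)$ is a nonempty subset of $\rho\B$. Also, $N^L_A(w)\cap\B=\partial^Ld_A(w)$ for $w\in A$.
\end{itemize}

We use two further results from the same books.

\emph{Ekeland's principle.} Let $J\ge0$ be continuous on a complete metric space $(X,\Delta)$, and let $J(\bar e)\le\delta^2$ with $\delta>0$. Then some $e\in X$ with $\Delta(e,\bar e)\le\delta$ minimizes $J+\delta\Delta(\cdot,e)$ over $X$.

\emph{Castaing representation.} Let $t\mapsto A(t)\subset\R^m$ have an $\mathcal L\times\mathcal B$ measurable graph and, for almost every $t$, nonempty closed values. Then there are countably many measurable selections of $A$ whose values are dense in $A(t)$ for almost every $t$.

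\section{Auxiliary Results}

Fix a strong local minimum $\wb=(\xb,\ub)$ with its parameter $\eps$, and put
$$\Se(t)=\{(x,u)\in S(t):\ |x-\xb(t)|\le\eps\}.$$
The next three hypotheses, taken from \cite{BdP}, are to hold for almost every $t$. The constants $k^f_x$, $k^f_u$, $k_S$ and the integrable function $c$ are fixed.

\begin{itemize}
\item[$\mathbf{[L_*^\eps]}$] $|f(t,x_1,u_1)-f(t,x_2,u_2)|\le k_x^f|x_1-x_2|+k_u^f|u_1-u_2|$ on $\Se(t)$.
\item[$\mathbf{[BS_*^\eps]}$] If $w\in\Se(t)$ and $(\alpha,\beta)\in N^P_{S(t)}(w)$, then $|\alpha|\le k_S|\beta|$.
\item[$\mathbf{[CS_*^\eps]}$] $\Se(t)$ is closed and contained in $c(t)\B$.
\end{itemize}

Set $\kappa=k_x^f+k_u^f$, a Lipschitz rank for $f(t,\cdot)$ on $\Se(t)$. All our assumptions survive a reduction of $\eps$, so we may suppose that they hold with $2\eps$ in place of $\eps$. Then, for almost every $t$, the set $S(t)$ is closed near each $w\in\Se(t)$, and
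\begin{equation}\label{bs}
w\in\Se(t),\quad(\alpha,\beta)\in N^L_{S(t)}(w)\quad\Longrightarrow\quad|\alpha|\le k_S|\beta|.
\end{equation}

The bounded slope condition enters the proof of the theorem only through the following estimate.

\begin{proposition}\label{slope}
Fix such a $t$. Let $|x-\xb(t)|\le\eps$, let $\sigma>0$, and let $\phi$ be Lipschitz of rank $\rho$ on $\Se(t)$. If $(y,u)$ minimizes
$\phi(y',u')+|x-y'|^2/(2\sigma)$ over $(y',u')\in\Se(t)$, then $v=(x-y)/\sigma$ satisfies
$$|v|\le(1+k_S)\rho.$$
\end{proposition}

\begin{proof}
Extend $\phi$ to the whole space with the same rank. We have $\Se(t)=S(t)\cap A$, where $A=(\xb(t)+\eps\B)\times\R^k$. A normal to $A$ at $(y,u)$ has the form $(\nu,0)$. It satisfies $\langle\nu,v\rangle\le0$, since $x$ lies in the ball $\xb(t)+\eps\B$. By \eqref{bs}, no nonzero vector $(-\nu,0)$ is normal to $S(t)$ at $(y,u)$. Hence (R1) and (R3) give
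$$(v,0)\in\rho\B+(\alpha,\beta)+(\nu,0)$$
for such a $\nu$ and some $(\alpha,\beta)\in N^L_{S(t)}(y,u)$. The second component shows that $|\beta|\le\rho$, so $|\alpha|\le k_S\rho$. Taking the inner product of the first component with $v$ gives $|v|^2\le(1+k_S)\rho|v|$.
\end{proof}

\section{The Maximum Principle}

Let $S(t,x)=\{u:(x,u)\in S(t)\}$. Two more hypotheses are needed.

\begin{itemize}
\item[\textbf{[H1]}] On the tube $T=\{(t,x):t\in[a,b],\ |x-\xb(t)|\le\eps\}$, the function $h$ is continuous in $t$ and Lipschitz of rank $k_h$ in $x$.
\item[\textbf{[H2]}] For almost every $t$, whenever $x_i\to\xb(t)$, each $u\in S(t,\xb(t))$ is a limit of points $u_i\in S(t,x_i)$.
\end{itemize}

Since [H1] also holds with $2\eps$, the function $h$ is jointly continuous, hence uniformly continuous, on $T$. The state constraint enters the conclusions through the compact convex set
$$\bar\partial_xh(t,x)=\co\{\lim\xi_i:\ \xi_i\in\partial^L_xh(t_i,x_i),\ (t_i,x_i)\to(t,x)\}.$$

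Condition (ii) below involves a Clarke subdifferential. As in \cite{BdP}, it therefore presupposes that $f(t,\cdot)$ is Lipschitz near $\wb(t)$ for almost every $t$. We need no bound on this local rank. If $f(t,\cdot)$ is given only on $\Se(t)$, any Lipschitz extension may be used.

\begin{theorem}\label{main}
Suppose that the basic hypotheses, $[L_*^\eps]$, $[BS_*^\eps]$, $[CS_*^\eps]$, {\rm[H1]} and {\rm[H2]} hold at a strong local minimum $(\xb,\ub)$ of $(P)$. Then there are $\lambda_0\ge0$, $\mu\in C^\oplus([a,b];\R)$, an absolutely continuous $p\colon[a,b]\to\R^n$ and a bounded Borel function $\gamma\colon[a,b]\to\R^n$ such that, with
\begin{equation}\label{q}
q(t)=\begin{cases}p(t)+\int_{[a,t)}\gamma\,d\mu,&t\in[a,b),\\[1mm]
p(b)+\int_{[a,b]}\gamma\,d\mu,&t=b,\end{cases}
\end{equation}
the following hold:
\begin{itemize}
\item[(i)] $\mu([a,b])+\|p\|_\infty+\lambda_0>0$;
\item[(ii)] $(-\dot p(t),0)\in\partial^C_{x,u}\langle q(t),f(t,\xb(t),\ub(t))\rangle-N^C_{S(t)}(\xb(t),\ub(t))$ a.e.;
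\item[(iii)] for almost every $t$ and all $u\in S(t,\xb(t))$,
$$\langle q(t),f(t,\xb(t),u)\rangle\le\langle q(t),f(t,\xb(t),\ub(t))\rangle;$$
\item[(iv)] $(p(a),-q(b))\in N^L_E(\xb(a),\xb(b))+\lambda_0\partial^Ll(\xb(a),\xb(b))$;
\item[(v)] $\gamma(t)\in\bar\partial_xh(t,\xb(t))$ $\mu$-a.e.;
\item[(vi)] $\supp\mu\subset\{t\in[a,b]:h(t,\xb(t))=0\}$.
\end{itemize}
\end{theorem}

This is Theorem 4.1 of \cite{BdP} without its hypothesis [C], which requires the velocity sets $f(t,x,S(t,x))$ to be convex. The next two remarks are justified in Section~\ref{rem}.

\begin{remark}\label{r1}
Suppose that $f(t,\cdot)$ has rank $\kappa$ on a full neighborhood of $\wb(t)$ for almost every $t$. Then the sharper form of (ii) noted in \cite{BdP} also holds: the normal cone can be replaced by $K|q(t)|\partial^Cd_{S(t)}(\wb(t))$, with $K=(1+k_S)\kappa$.
\end{remark}

\begin{remark}\label{r2}
Hypothesis [H2] follows from the others, so it too can be omitted.
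\end{remark}

\section{Proof of Theorem \ref{main}}

Fix $\delta>0$ with $(1+\kappa)\delta<\eps$. Steps 1--4 construct approximate multipliers for this $\delta$, and Steps 5 and 6 let $\delta\to0$.

\medskip
\noindent\textbf{Step 1:} \emph{Decouple the state and penalize.}

Let $W$ be the set of measurable functions $w=(y,u)$ with $w(t)\in\Se(t)$ a.e. By $[CS_*^\eps]$ it is a closed subset of $L^1$. For $w\in W$, comparison with $\wb$ gives
$$|f(t,w(t))|\le|\dot{\xb}(t)|+2\kappa c(t)\quad\text{a.e.}$$
The arcs in $T$ whose derivatives obey this integrable bound are equicontinuous, and $h$ is uniformly continuous on $T$. So there is a grid $a=t_0<\dots<t_M=b$ such that every one of these arcs satisfies
\begin{equation}\label{grid}
\max_{t\in[a,b]}h(t,x(t))\le\max_{0\le j\le M}h(t_j,x(t_j))+\delta^2.
\end{equation}

Let $Z$ be the set of $z=(z_0,\dots,z_M)$ with $(z_0,z_M)\in E$ and $|z_j-\xb(t_j)|\le\eps$ for all $j$. For $(z,w)\in Z\times W$, with $w=(y,u)$, define
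\begin{align*}
x(t)&=z_0+\int_a^tf(s,y(s),u(s))\,ds,\\
g(z)&=\max\Big\{0,\ \ l(z_0,z_M)-l(\xb(a),\xb(b))+\delta^2,\ \ \max_{0\le j\le M}h(t_j,z_j)+\delta^2\Big\},\\
J(z,w)&=\Big(g(z)^2+\sum_{j=1}^M|x(t_j)-z_j|^2+\int_a^b|x(t)-y(t)|^2\,dt\Big)^{1/2}.
\end{align*}

Then $J>0$ everywhere. Indeed, suppose that $J(z,w)=0$. Then $x=y$ a.e.\ and $x(t_j)=z_j$ for all $j$. So $x$ lies in $T$, and $(x,u)$ satisfies the dynamics, the mixed constraint and the endpoint constraint. Since $g(z)=0$, \eqref{grid} gives the state constraint, and the cost is at least $\delta^2$ below that of $(\xb,\ub)$. This contradicts minimality.

\medskip
\noindent\textbf{Step 2:} \emph{Apply Ekeland's principle.}

The space $Z\times W$ is complete for the metric
$$\Delta\big((z,w),(z',w')\big)=\max_j|z_j-z_j'|+\|w-w'\|_{L^1}.$$
The function $J$ is continuous, because convergence in $\Delta$ implies uniform convergence of the arcs $x$ and $L^2$ convergence of the uniformly bounded functions $y$. At $\bar z=(\xb(t_j))_j$ we have $J(\bar z,\wb)=\delta^2$. Ekeland's principle gives a point $(z,w)$, fixed from now on together with its arc $x$, that minimizes $J+\delta\Delta(\cdot,(z,w))$ and satisfies
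\begin{equation}\label{close}
\max_j|z_j-\xb(t_j)|+\|w-\wb\|_{L^1}\le\delta.
\end{equation}
In particular, $\|x-\xb\|_\infty\le(1+\kappa)\delta<\eps$.

Put $\sigma=J(z,w)>0$. We have $J\le J^2/(2\sigma)+\sigma/2$, with equality at $(z,w)$. Hence $(z,w)$ also minimizes
\begin{equation}\label{Phi}
\Phi=\frac{J^2}{2\sigma}+\delta\Delta(\cdot,(z,w)).
\end{equation}
Define $\zeta_j=(x(t_j)-z_j)/\sigma$ for $1\le j\le M$, and
$$v(t)=\frac{x(t)-y(t)}{\sigma},\qquad
q(t)=-\sum_{j\ge1,\ t_j\ge t}\zeta_j-\int_t^bv(s)\,ds.$$
The definition of $\sigma$ says that
\begin{equation}\label{norm}
\Big(\frac{g(z)}{\sigma}\Big)^2+\sum_{j=1}^M|\zeta_j|^2+\int_a^b|v(t)|^2\,dt=1.
\end{equation}
Setting $\zeta_0=q(a)$, we also have
\begin{equation}\label{forward}
q(t)=\sum_{t_j<t}\zeta_j+\int_a^tv(s)\,ds\quad(a<t\le b),\qquad
\sum_{j=0}^M\zeta_j+\int_a^bv(s)\,ds=0.
\end{equation}

\medskip
\noindent\textbf{Step 3:} \emph{Vary $z$.}

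With $w$ fixed, $J^2/(2\sigma)$ is the sum of $g^2/(2\sigma)$ and a quadratic function whose gradient at $z$ is $-(\zeta_0,\dots,\zeta_M)$. The constraints $|z_j-\xb(t_j)|\le\eps$ are inactive by \eqref{close}. Applying (R1) and (R2) to \eqref{Phi}, we obtain $\lambda\ge0$, $m_j\ge0$ and $\gamma_j\in\partial^L_xh(t_j,z_j)$ such that
\begin{equation}\label{zeta}
\zeta_j=m_j\gamma_j+\eta_j+r_j\quad(0\le j\le M),\qquad\sum_j|r_j|\le\delta.
\end{equation}
Here the $r_j$ come from the term $\delta\Delta$, the $\eta_j$ vanish for $0<j<M$, and
\begin{gather}
(\eta_0,\eta_M)\in\lambda\,\partial^Ll(z_0,z_M)+N^L_E(z_0,z_M),\label{trans}\\
\lambda+\sum_jm_j=\frac{g(z)}{\sigma},\qquad m_j>0\ \Longrightarrow\ h(t_j,z_j)\ge-\delta^2.\label{slack}
\end{gather}
(If $g(z)>0$, the entry $0$ in the maximum defining $g$ is inactive. If $g(z)=0$, then $\lambda$ and all the $m_j$ vanish.)

Put $p(t)=\eta_0+\int_a^tv(s)\,ds$. Substituting \eqref{zeta} into \eqref{forward} gives
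\begin{equation}\label{pq}
\Big|q(t)-p(t)-\sum_{t_j<t}m_j\gamma_j\Big|\le\delta\quad(a<t\le b),\qquad
\Big|\eta_M+p(b)+\sum_jm_j\gamma_j\Big|\le\delta.
\end{equation}

\medskip
\noindent\textbf{Step 4:} \emph{Vary $w$.}

We claim that, for almost every $t$,
\begin{equation}\label{min}
\begin{gathered}
w(t)\text{ minimizes }\Lambda(t,\cdot)\text{ over }\Se(t),\text{ where}\\
\Lambda(t,y',u')=-\langle q(t),f(t,y',u')\rangle+\frac{|x(t)-y'|^2}{2\sigma}+\delta|(y',u')-w(t)|.
\end{gathered}
\end{equation}

Take $\tilde w=(\tilde y,\tilde u)\in W$ and a Lebesgue point $t<b$ of $c$. Replace $w$ by $\tilde w$ on $I=[t,t+s]$, for small $s>0$. The arc $x$ changes by
$$D(\tau)=\int_{I\cap[a,\tau]}\big(f(\theta,\tilde w(\theta))-f(\theta,w(\theta))\big)\,d\theta,
\qquad\|D\|_\infty\le2\kappa\int_Ic=O(s).$$
Expanding the squares, and using $|y-\tilde y|\le2\eps$, we find that $J^2/(2\sigma)$ changes by
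$$\sum_{j=1}^M\langle\zeta_j,D(t_j)\rangle+\int_a^b\langle v,D\rangle\,d\tau
+\int_I\frac{|x-\tilde y|^2-|x-y|^2}{2\sigma}\,d\tau+O(s^2).$$
By Fubini's theorem and the definition of $q$, the first two terms add up to
$$-\int_I\big\langle q(\tau),f(\tau,\tilde w(\tau))-f(\tau,w(\tau))\big\rangle\,d\tau.$$
Since $\Phi$ cannot decrease,
$$0\le\int_I\big(\Lambda(\tau,\tilde w(\tau))-\Lambda(\tau,w(\tau))\big)\,d\tau+O(s^2).$$
Dividing by $s$ and letting $s\downarrow0$ gives $\Lambda(t,\tilde w(t))\ge\Lambda(t,w(t))$ a.e. Now let $\tilde w$ run through a Castaing representation of $\Se$. As $\Lambda(t,\cdot)$ is continuous on $\Se(t)$, this proves \eqref{min}.

Proposition \ref{slope} applies to \eqref{min} and yields
\begin{equation}\label{pdot}
|\dot p(t)|=|v(t)|\le(1+k_S)\big(\kappa|q(t)|+\delta\big)\quad\text{a.e.}
\end{equation}

\medskip
\noindent\textbf{Step 5:} \emph{Extract limits and verify} (i) \emph{and} (iv)--(vi).

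The multipliers are bounded independently of $\delta$ and of the grid. Indeed, \eqref{norm} and \eqref{slack} give $\lambda+\sum_jm_j\le1$, $|\zeta_M|\le1$ and $\|v\|_{L^2}\le1$. Since $|\gamma_j|\le k_h$, \eqref{zeta} bounds $\eta_M$. Then \eqref{pq} bounds $p(b)$, hence $p$, hence $q$ on $(a,b]$. Finally, \eqref{pdot} bounds $\dot p$ in $L^\infty$.

Take a sequence $\delta_i\downarrow0$ and mark the corresponding objects with the index $i$. From now on $p$ and $q$ without an index denote limits. Let $\pi_i$ be the measure on the compact set $[a,b]\times k_h\B$ that puts mass $m^i_j$ at $(t^i_j,\gamma^i_j)$ for each $j$. By the bounds above and \eqref{close}, along a subsequence,
\begin{gather*}
\lambda_i\to\lambda_0,\qquad\pi_i\to\pi\text{ weakly}^*,\qquad w_i\to\wb\text{ a.e.},\\
p_i\to p\text{ uniformly},\qquad\dot p_i\to\dot p\text{ weakly in }L^2,
\end{gather*}
with $p$ Lipschitz. Disintegrate $\pi$ as $\pi(dt,d\xi)=\pi_t(d\xi)\,\mu(dt)$, where $\mu$ is the marginal on $[a,b]$ and the $\pi_t$ are probability measures. Put $\gamma(t)=\int\xi\,\pi_t(d\xi)$, and define $q$ by \eqref{q}.

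Each $(t,\xi)\in\supp\pi$ is a limit of points $(t^i_j,\gamma^i_j)$ with $j=j(i)$ and $m^i_j>0$. The corresponding $z^i_j$ tend to $\xb(t)$ by \eqref{close}. Hence $\xi\in\bar\partial_xh(t,\xb(t))$, and $h(t,\xb(t))\ge0$ by \eqref{slack}. Averaging over $\xi$ gives (v). Since $\xb$ satisfies the state constraint, (vi) follows too.

Weak$^*$ convergence gives $\sum_{t^i_j<t}m^i_j\gamma^i_j\to\int_{[a,t)}\gamma\,d\mu$ whenever $\mu(\{t\})=0$. It also gives $\sum_jm^i_j\gamma^i_j\to\int_{[a,b]}\gamma\,d\mu$. So \eqref{pq} implies
$$q_i(t)\to q(t)\quad\text{a.e.},\qquad(\eta^i_0,\eta^i_{M_i})\to(p(a),-q(b)).$$
Passing to the limit in \eqref{trans} by (R4), we obtain (iv).

Suppose that (i) fails. Then $\lambda_i+\sum_jm^i_j\to0$ and $p_i\to0$ uniformly. By \eqref{pq}, $\eta^i_{M_i}\to0$ and $q_i\to0$ uniformly on $(a,b]$. Hence $\sum_{j\ge1}|\zeta^i_j|\to0$ by \eqref{zeta}, and $\|v_i\|_\infty\to0$ by \eqref{pdot}. Together with \eqref{slack}, this shows that the left side of \eqref{norm} tends to zero, a contradiction.

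\medskip
\noindent\textbf{Step 6:} \emph{Derive} (iii) \emph{and} (ii) \emph{from \eqref{min}.}

Discard a null set of times, and fix $t$ such that the hypotheses hold at $t$, \eqref{min} holds for all $i$, the sequence $\dot p_i(t)=v_i(t)$ is bounded, $w_i(t)=(y_i(t),u_i(t))\to\wb(t)$ and $q_i(t)\to q(t)$.

Let $u\in S(t,\xb(t))$. By [H2] there are $u_i'\in S(t,y_i(t))$ with $u_i'\to u$. Compare $w_i(t)$ with $(y_i(t),u_i')$ in \eqref{min}. The quadratic terms cancel, leaving
$$\langle q_i(t),f(t,y_i(t),u_i')\rangle\le\langle q_i(t),f(t,w_i(t))\rangle+\delta_i|u_i'-u_i(t)|.$$
In the limit this is (iii).

For large $i$ we have $|y_i(t)-\xb(t)|<\eps$, so $w_i(t)$ is a local minimum of $\Lambda_i(t,\cdot)$ on $S(t)$. Let $H=\langle q(t),f(t,\cdot)\rangle$. Near $\wb(t)$, the function $\langle q_i(t),f(t,\cdot)\rangle-H$ has Lipschitz rank tending to zero. So (R1) gives
$$(\dot p_i(t),0)\in\partial^L(-H)(w_i(t))+N^L_{S(t)}(w_i(t))+o(1)\B.$$
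By (R4), every cluster point $\omega$ of the sequence $\dot p_i(t)$ satisfies
\begin{equation}\label{cluster}
(\omega,0)\in\partial^L(-H)(\wb(t))+N^L_{S(t)}(\wb(t)).
\end{equation}
It therefore belongs to the closed convex set
$$\Gamma(t)=\{\omega:\ (-\omega,0)\in\partial^CH(\wb(t))-N^C_{S(t)}(\wb(t))\}.$$
Thus $d_{\Gamma(t)}(\dot p_i(t))\to0$ for almost every $t$. By Mazur's lemma, there is a sequence of convex combinations of the tails $\{\dot p_i,\dot p_{i+1},\dots\}$ that converges to $\dot p$ almost everywhere. Since $d_{\Gamma(t)}$ is convex and continuous, $\dot p(t)\in\Gamma(t)$ a.e. This is (ii), and the theorem is proved. \qed

\section{Proof of the Remarks}\label{rem}

For Remark \ref{r1}, let $(\alpha,\beta)$ be the normal vector in \eqref{cluster}. The second component of \eqref{cluster} gives $|\beta|\le\kappa|q(t)|$, so $|(\alpha,\beta)|\le K|q(t)|$ by \eqref{bs}. By (R4), $(\alpha,\beta)$ lies in the compact convex set $K|q(t)|\partial^Cd_{S(t)}(\wb(t))$. This set can therefore replace the normal cone in the definition of $\Gamma(t)$.

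Remark \ref{r2} is an instance of the known passage from a bounded slope condition to Lipschitz behavior \cite{Cla05}, and it has a short proof here. Fix $t$ for which $\Se(t)$ is compact and \eqref{bs} holds. Let $u\in S(t,\xb(t))$ and $|x-\xb(t)|<\eps/2$. Choose $(y,u')\in\Se(t)$ to minimize
$$|u'-u|+(1+k_S)|y-x|.$$
The minimum is at most $(1+k_S)|x-\xb(t)|$, so $|y-\xb(t)|<\eps$. If $y\ne x$, then (R1) gives $(\alpha,\beta)\in N^L_{S(t)}(y,u')$ with $|\alpha|=1+k_S$ and $|\beta|\le1$, contrary to \eqref{bs}. Hence $u'\in S(t,x)$ and $|u'-u|\le(1+k_S)|x-\xb(t)|$, which gives [H2].

\end{document}
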